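\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LTS}{\mathcal{L}}
\newcommand{\HES}{\mathcal{E}}
\newcommand{\DHES}{\overline{\mathcal{E}}}
\newcommand{\Tab}{\mathcal{T}}
\newcommand{\obj}{\mathtt{o}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\dia}[1]{\langle\mathit{#1}\rangle}
\newcommand{\bx}[1]{[\mathit{#1}]}
\newcommand{\tr}[1]{\xrightarrow{\mathit{#1}}}
\newcommand{\SG}{\mathbf{SG}}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\rf}{\mathit{ref}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\Can}{\mathbf{Can}}
\newcommand{\Sm}{\mathbf{Small}}
\newcommand{\nand}{\mathsf{N}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\On}{\mathit{On}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\lev}{\mathit{le}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\fBot}{\mathit{Bot}}
\newcommand{\fTop}{\mathit{Top}}
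\newcommand{\fJoin}{\mathit{Join}}
\newcommand{\fAdd}{\mathit{Add}}
\newcommand{\Exit}{\mathit{Exit}}
\newcommand{\Hs}{\widetilde{H}}
\newcommand{\Gs}{\widetilde{G}}

\title{Type Order Is Proof Depth:\\ Small Subgames in HFL Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Type Order Is Proof Depth}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Type-based model checking for higher-order modal fixpoint logic (HFL) relies on the hope that a small set of intersection types suffices to win the typability game. We ask how small such a set can be, and whether its existence makes model checking easy. Both turn out to be questions about Frege proofs. For each $k\ge1$ we give a single alternation-free formula of order $k$ whose smallest winning subgames, on transition systems that encode CNFs, are polynomially related in size to the shortest depth-$(k-1)$ Frege refutations. Order 1 gives resolution. We then study model checking under the promise that the formula or its negation has a winning subgame within a given unary size bound. For order $k\ge1$ and any fixed number of fixpoint alternations, this problem is polynomial-time equivalent to the canonical NP pair of depth-$(k-1)$ Frege. With unbounded alternation, the equivalence holds under quasi-polynomial reductions. With no bound on order or alternation, the problem is polynomial-time equivalent to the canonical pair of Extended Frege.
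\end{abstract}

\section{Introduction}
\label{sec:intro}

Higher-order modal fixpoint logic (HFL)~\cite{VV04} adds simply-typed functions to the modal $\mu$-calculus, and serves as a target logic for the verification of higher-order programs~\cite{KTW18}. For $k\ge1$, checking an order-$k$ formula against a finite transition system is $k$-EXPTIME complete~\cite{ALS07}. Nevertheless, Hosoi, Kobayashi and Tsukada~\cite{HKT19} built a model checker that works well on a benchmark set with orders up to 8. They start from the typability game of Kobayashi, Lozes and Bruse~\cite{KLB17}, whose positions are intersection type bindings. The whole game is far too large, so they compute a subgame, which is often much smaller, and solve that instead. Model checkers for higher-order recursion schemes (HORS) rest on the same idea~\cite{BK13,RNO14,SFKT17}.

Worst-case complexity says little about this approach, because the approach is meant for instances that need few types. Two questions are more relevant. What determines the size of the smallest winning subgame? And is model checking easy, by any method at all, when a small winning subgame exists?

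In this paper we show that these are questions of propositional proof complexity, with the order of a formula playing the role of the depth of a proof. We call the type environment of a winning subgame a \emph{certificate}, and count Frege depth so that depth 0 is resolution.

\begin{itemize}
\item For every $k\ge1$ there is a fixed order-$k$ formula $\HES_k$, using only least fixpoints, which holds on the encoding $\LTS_\Phi$ of a CNF $\Phi$ exactly when $\Phi$ is unsatisfiable. Its smallest certificate has the size of the shortest depth-$(k-1)$ Frege refutation of $\Phi$, up to a polynomial (Theorem~\ref{thm:size}).
\item Suppose we are given a bound $s$ in unary, and are promised that the input formula or its negation has a certificate of size at most $s$. For order $k\ge1$ and a fixed number of alternations, deciding which of the two holds is polynomial-time equivalent to the \emph{canonical pair} of depth-$(k-1)$ Frege. This is the problem of telling CNFs with short refutations from satisfiable ones. With unbounded alternation the equivalence is quasi-polynomial. For unrestricted HFL, the problem is polynomial-time equivalent to the canonical pair of Extended Frege (Theorem~\ref{thm:pair}).
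\end{itemize}

Thus, for bounded alternation, small subgames make order-$k$ model checking tractable if and only if depth-$(k-1)$ Frege is weakly automatable. Under a cryptographic assumption this fails from some order on, so the size of certificates cannot by itself explain the success of the tools. The results also bear on the suggestion in~\cite{HKT19} that HFL model checking is more primitive than HORS model checking. Under the promise, order-$k$ HFL with bounded alternation reduces to model checking one fixed order-$k$ recursion scheme, and no encoding of large numbers is needed. Our reductions classify the problem; we do not propose them as practical algorithms.

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:main} constructs the formulas $\HES_k$ and states the two theorems, which Section~\ref{sec:proofs} proves. Consequences are drawn in Section~\ref{sec:conseq}, followed by related work in Section~\ref{sec:related} and a conclusion in Section~\ref{sec:concl}. Two routine lemmas are proved in the Appendix.

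\section{Preliminaries}
\label{sec:prelim}

\subsection{HFL Model Checking and Its Certificates}

We follow~\cite{HKT19}. An LTS $\LTS$ is a finite labeled transition system with initial state $q_0$. \emph{Kinds} are given by $\eta::=\obj\mid\eta\to\eta$. The order of $\obj$ is $0$, and that of $\eta_1\to\cdots\to\eta_\ell\to\obj$ with $\ell\ge1$ is one more than the largest order of an $\eta_i$.

A formula is presented as a \emph{hierarchical equation system} (HES) $\HES$. This is a sequence of simply-typed equations $F_j\,X_1\cdots X_\ell=_{\alpha_j}\psi_j$, where $\alpha_j\in\{\mu,\nu\}$, and $F_1$ and all the bodies $\psi_j$ have kind $\obj$. Bodies are generated by
\[
t::=\true\mid\false\mid t\lor t\mid t\land t\mid\dia{a}t\mid\bx{a}t\mid h\,t_1\cdots t_m\qquad(m\ge0),
\]
where the \emph{head} $h$ is a fixpoint variable $F_i$ or a parameter $X_i$. By the \emph{subterms} of a body we mean the occurrences of the body itself, of operands of connectives, and of arguments $t_i$. The order of $\HES$ is the largest order of the kind of an $F_j$, and the size $|\HES|$ includes the kinds. A \emph{block} is a maximal run of equations with the same $\alpha_j$. Blocks are numbered $1,\dots,d$, starting from $F_1$.

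The \emph{dual} $\DHES$ is obtained by exchanging $\true$ with $\false$, $\lor$ with $\land$, $\dia a$ with $\bx a$, and $\mu$ with $\nu$. It expresses the negation of $\HES$~\cite{Lozes15}. We identify the subterms of $\HES$ with the corresponding subterms of $\DHES$.

A \emph{type} of kind $\eta_1\to\cdots\to\eta_\ell\to\obj$ has the form $\sigma_1\to\cdots\to\sigma_\ell\to q$. Here $q$ is a state, and the \emph{intersection} $\sigma_i$ is a set of types of kind $\eta_i$. The empty intersection is written $\top$. We have $\sigma\le\sigma'$ if every member of $\sigma'$ lies above a member of $\sigma$, and $\sigma_1\to\cdots\to\sigma_\ell\to q\le\sigma'_1\to\cdots\to\sigma'_\ell\to q'$ if $q=q'$ and $\sigma'_i\le\sigma_i$ for all $i$. A \emph{type environment} is a set of \emph{bindings} $h:\tau$.

The \emph{successors} of $(t_1\lor t_2,q)$ and of $(t_1\land t_2,q)$ are $(t_1,q)$ and $(t_2,q)$. Those of $(\dia a t,q)$ and of $(\bx a t,q)$ are the pairs $(t,q')$ with $q\tr{a}q'$. The pairs $(\true,q)$ and $(\false,q)$ have none. We call $\true$, $\land$, $\bx a$ \emph{conjunctive}, and the other connectives \emph{disjunctive}. Bodies contain no abstractions, so by the usual inversion lemma the typing rules of~\cite{HKT19,KLB17} amount to the following.
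\begin{itemize}
\item If $t$ has a conjunctive (disjunctive) top connective, then $\Delta\vdash t:q$ iff $\Delta\vdash t'\!:q'$ for every (some) successor $(t',q')$ of $(t,q)$.
\item $\Delta\vdash h\,t_1\cdots t_m:\tau$ iff $\Delta$ contains a binding $h:\sigma_1\to\cdots\to\sigma_m\to\tau'$ such that $\tau'\le\tau$ and each $t_i$ has all the types in $\sigma_i$ under $\Delta$.
\end{itemize}
An environment $\Delta$ \emph{justifies} $F_j:\sigma_1\to\cdots\to\sigma_\ell\to q$ if $\psi_j$ has type $q$ under $\Delta\cup\{X_i:\tau\mid i\le\ell,\ \tau\in\sigma_i\}$.

\begin{definition}[Certificate]
Let $\Gamma$ be an environment for the fixpoint variables that contains $F_1:q_0$. The \emph{subgame} $\SG(\LTS,\HES,\Gamma)$ starts at $F_1:q_0$. At a binding, player~0 picks some $\Delta\subseteq\Gamma$ that justifies it, and player~1 picks the next binding from $\Delta$. A player who cannot move loses. Player~0 wins an infinite play if the first block that is visited infinitely often is a $\nu$-block. If player~0 wins the subgame, $\Gamma$ is a \emph{certificate}.

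The \emph{size} of $\Gamma$ is the number of its bindings plus the number of distinct types that occur in it, either as the type of a binding or, hereditarily, as a member of an intersection. We write $\cert(\LTS,\HES)$ for the least size of a certificate, or $\infty$ if there is none.
\end{definition}

\begin{theorem}[\cite{KLB17}]
$\LTS\models\HES$ if and only if $\cert(\LTS,\HES)<\infty$.
\end{theorem}

\subsection{Frege Systems and Their Canonical Pairs}

Propositional formulas are built from literals by $\bigwedge$ and $\bigvee$ over finite sets. Negation is defined by De Morgan's laws, and the complement of a literal $l$ is written $\bar l$. Depth is nesting depth, and literals have depth 0. A \emph{line} is a finite set of formulas, read as their disjunction. A \emph{refutation} of a CNF $\Phi$ is a dag-like derivation of the empty line from the clauses of $\Phi$ and the axioms $\{f,\neg f\}$, using weakening and the rules
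\[
\frac{\Theta,f_i\quad(\text{all }i)}{\Theta,\bigwedge_i f_i}\qquad\quad
\frac{\Theta,f_1,\dots,f_m}{\Theta,\bigvee_i f_i}\qquad\quad
\frac{\Theta,f\qquad\Theta,\neg f}{\Theta}.
\]
Its size is the number of lines plus the number of distinct subformulas.

The system $\Fr_D$, \emph{depth-$D$ Frege}, allows only formulas of depth at most $D$. We write $\rf_D(\Phi)$ for the least size of an $\Fr_D$-refutation of $\Phi$. As in~\cite{BPT14}, $\Fr_0$ is resolution. For fixed $D$, our size is polynomially related to the number of symbols. Without a depth bound, the sharing of subformulas makes the system polynomially equivalent to \emph{Extended Frege}~\cite{CR79,Jerabek04}, and we denote it by $\EF$.

A pair $(A,B)$ of disjoint languages \emph{reduces} to $(A',B')$ if some function maps $A$ into $A'$ and $B$ into $B'$. We write $\le_p$ and $\equiv_p$ for reducibility and equivalence in polynomial time. A pair is \emph{separable} if some polynomial-time algorithm accepts all of $A$ and rejects all of $B$. The \emph{canonical pair}~\cite{Razborov94} of a proof system $R$ is
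\[
\begin{array}{r@{}l}
\Can(R)=\bigl(&\{(\Phi,1^s)\mid\Phi\text{ has an $R$-refutation of size at most }s\},\\
&\{(\Phi,1^s)\mid\Phi\text{ is satisfiable}\}\bigr).
\end{array}
\]
The system $R$ is \emph{weakly automatable} if $\Can(R)$ is separable.

We work with refutations in the form of strategies for a Prover who asks questions and may forget answers, as in~\cite{Pudlak00}.

\begin{definition}[Query Refutation]
A \emph{query formula} is a literal, or an expression $\nand(A)$ for a finite set $A$ of query formulas. The latter says that not all members of $A$ are true. Put $\Neg(l)=\{\bar l\}$ and $\Neg(\nand(A))=A$. A \emph{query refutation} of $\Phi$ is a finite dag whose vertices are labeled by sets of query formulas, such that:
\begin{itemize}
\item the root has label $\emptyset$;
\item an inner vertex with label $\Lambda$ \emph{queries} a formula $f$, and the labels of its two children are contained in $\Lambda\cup\{f\}$ (answer ``true'') and in $\Lambda\cup\Neg(f)$ (answer ``false'');
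\item the label of a leaf contains $\{\bar l\mid l\in C\}$ for some clause $C$ of $\Phi$, or $\{f\}\cup\Neg(f)$ for some $f$.
\end{itemize}
Its size is the number of vertices plus the number of distinct subformulas, and its depth is the nesting depth of $\nand$. It is \emph{leveled} if each formula has a level, where literals have level 0 and the members of a formula of level $r+1$ all have level $r$. In that case we keep one copy of $\nand(\emptyset)$ for each positive level, and take the largest level as the depth.
\end{definition}

We say that the Prover \emph{holds} the formulas in the current label. A step that only shrinks the label can be merged with the preceding step, so we use such steps freely.

\begin{lemma}\label{lem:query}
$\Fr_D$-refutations of $\Phi$, query refutations of depth at most $D$, and leveled query refutations of depth at most $D$ can be converted into one another. The new size is bounded by a fixed polynomial in the old size and $D$.
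\end{lemma}

\section{Small Subgames and Frege Proofs}
\label{sec:main}

\subsection{The Idea of the Correspondence}

Types and query formulas are both nested finite sets. Take the literals to be states. A set $A$ of literals is then an intersection of kind $\obj$, and the formula $\nand(A)$ can be represented by the type $A\to q_0$. A set of such formulas is an intersection of kind $\obj\to\obj$, and so on upwards. If $H_1$ has type $A\to q_0$ and $H_0$ has all the types in $A$, then $H_1\,H_0$ has type $q_0$. So the typing rule for application recognizes the leaves of a query refutation. The HES $\HES_k$ stores the Prover's label in its parameters and lets player~0 choose the queries.

For the converse, say that a type for $\HES$ and a type for $\DHES$ \emph{clash} if they end in the same state and no two of their argument types in the same position clash. Intuitively, the first type claims that a function holds on some arguments, and the second that it fails on the same arguments. If both $\HES$ and $\DHES$ had certificates, their initial bindings would clash, and every clash between bindings would lead to another. This would give an infinite play that both sides win. The definition of a clash has one quantifier alternation per type order. Hence, for a fixed certificate of $\HES$, the argument is a depth-$(k-1)$ refutation of the statement that $\DHES$ has a certificate too.

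\subsection{The Construction and the Main Theorems}

Let $\Phi$ be a CNF over a nonempty set of variables, and let $l_1,\dots,l_N$ list all literals over these variables. The states of $\LTS_\Phi$ are $q_0$, the literals, and the clauses of $\Phi$. For all literals $l$, clauses $C$ and indices $i$, with $l_{N+1}=l_1$, it has the transitions
\[
\begin{array}{c}
q_0\tr{lit}l,\qquad q_0\tr{cl}C,\qquad C\tr{mem}\bar l\ \text{ if }l\in C,\\[3pt]
l\tr{neg}\bar l,\qquad l_{i+1}\tr{prev}l_i,\qquad l_1\tr{first}l_1.
\end{array}
\]
The formulas $\dia{prev}^i\dia{first}\true$ therefore enumerate the singleton sets of literals.

Let $K_0=\obj$ and $K_{r+1}=K_r\to\obj$, so that $K_r$ has order $r$. For terms of kind $K_r$, let $t\sqcup t'$ stand for $t\lor t'$ if $r=0$, and for $\fJoin_r\,t\,t'$ otherwise. Let $\fBot_0$ stand for $\false$. We write $\Hs$ for the list of parameters $H_0\cdots H_{k-1}$, where $H_r$ has kind $K_r$, and $\Hs[r\sqcup t]$ for this list with $H_r$ replaced by $H_r\sqcup t$.

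\begin{definition}[The HES $\HES_k$]
Let $k\ge1$. All equations of $\HES_k$ are $\mu$-equations. The main ones are
\begin{align*}
S&=P\,\fBot_0\cdots\fBot_{k-1}\\
P\,\Hs&=\dia{cl}\bx{mem}H_0\ \lor\ \dia{lit}(H_0\land\dia{neg}H_0)\ \lor\ V\,\Hs\,(\dia{first}\true)\\
&\qquad\lor\ \textstyle\bigvee_{r=0}^{k-2}\bigl(H_{r+1}\,H_r\ \lor\ C_r\,\Hs\,\fBot_r\,\fTop_{r+1}\bigr)\\
V\,\Hs\,y&=\bigl(P\,\Hs[0\sqcup y]\land P\,\Hs[0\sqcup\dia{neg}y]\bigr)\ \lor\ V\,\Hs\,(\dia{prev}y).
\end{align*}
There are two families of \emph{builders}: $C_r$ for $0\le r\le k-2$, and $B_r$ for $0\le r\le k-3$. They take parameters $c$ of kind $K_r$ and $u$ of kind $K_{r+1}$, and differ only in their other parameters $Z$ and in a term $\Exit$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
C_r:&Z=\Hs,&\Exit=P\,\Hs[r\sqcup c]\land P\,\Hs[(r+1)\sqcup u];\\[2pt]
B_r:&Z=\kappa,&\Exit=\kappa\,c\,u.
\end{array}
\]
For $X\in\{B,C\}$, and for $r$ in the range of that family, the equations are
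\begin{align*}
X_0\,Z\,c\,u&=\Exit\ \lor\ X'_0\,Z\,c\,u\,(\dia{first}\true)\\
X'_0\,Z\,c\,u\,y&=X_0\,Z\,(c\lor y)\,(\fAdd_0\,u\,y)\ \lor\ X'_0\,Z\,c\,u\,(\dia{prev}y)\\
X_r\,Z\,c\,u&=\Exit\ \lor\ B_{r-1}\,(X'_r\,Z\,c\,u)\,\fBot_{r-1}\,\fTop_r&&(r\ge1)\\
X'_r\,Z\,c\,u\,c'\,u'&=X_r\,Z\,(c\sqcup u')\,(\fAdd_r\,u\,c')&&(r\ge1).
\end{align*}
Finally, there are auxiliary equations
\[
\begin{array}{l@{\qquad}l}
\fBot_r\,x=\false,\quad\fTop_r\,x=\true,\quad\fJoin_r\,h\,h'\,x=h\,x\lor h'\,x&(1\le r\le k-1)\\[2pt]
\fAdd_0\,u\,y\,x=u\,x\land\dia{lit}(x\land y)&(\text{if }k\ge2)\\[2pt]
\fAdd_r\,u\,c'\,x=u\,x\land x\,c'&(1\le r\le k-2),
\end{array}
\]
where $x$ has kind $K_{r-1}$ in the first line and kind $K_r$ in $\fAdd_r$.
\end{definition}

The parameter $\kappa$ of $B_r$ has order $r+2\le k-1$, and every other parameter has kind $K_r$ for some $r\le k-1$. So $\HES_k$ has order $k$. Its size is polynomial in $k$. A builder constructs a query $\nand(A)$ one member at a time, keeping the set $A$ in $c$ and the singleton $\{\nand(A)\}$ in $u$. The family $C_r$ is needed because calling $B_{k-2}$ with a continuation would raise the order to $k+1$.

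\begin{example}
The HES $\HES_1$ consists of the three equations for $S$, $P$ and $V$. Let $\Phi$ have the clauses $\{p\}$ and $\{\bar p\}$, and let $l_1=p$. In the list
\[
P:\{p\}\to q_0,\quad P:\{\bar p\}\to q_0,\quad V:\top\to\{p\}\to q_0,\quad P:\top\to q_0,\quad S:q_0,
\]
each binding is justified by the earlier ones, so the list is a certificate. The three bindings for $P$ are the three lines of the resolution refutation of $\Phi$.\qed
\end{example}

\begin{theorem}[Order and Depth]\label{thm:size}
There is a polynomial $\mathit{poly}$ such that the following hold for all $k\ge1$ and all CNFs $\Phi$.
\begin{enumerate}
\item If $\Phi$ is unsatisfiable, then
\begin{align*}
\cert(\LTS_\Phi,\HES_k)&\le\mathit{poly}\bigl(k+|\Phi|+\rf_{k-1}(\Phi)\bigr),\\
\rf_{k-1}(\Phi)&\le\mathit{poly}\bigl(k+|\Phi|+\cert(\LTS_\Phi,\HES_k)\bigr).
\end{align*}
\item If $\Phi$ is satisfiable, then $\cert(\LTS_\Phi,\DHES_k)\le\mathit{poly}(k+|\Phi|)$.
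\end{enumerate}
\end{theorem}

\begin{definition}[Model Checking with Small Subgames]
Let
\[
\Sm=\bigl(\{(\LTS,\HES,1^s)\mid\cert(\LTS,\HES)\le s\},\ \{(\LTS,\HES,1^s)\mid\cert(\LTS,\DHES)\le s\}\bigr).
\]
Its restriction to HESs of order at most $k$ is $\Sm_k$. The further restriction to at most $d$ blocks is $\Sm_{k,d}$.
\end{definition}

\begin{theorem}[Equivalence]\label{thm:pair}
Fix $k\ge1$ and $d\ge1$.
\begin{enumerate}
\item $\Sm_{k,d}\equiv_p\Can(\Fr_{k-1})$. The same holds for the restriction of $\Sm$ to the single HES $\HES_k$.
\item $\Can(\Fr_{k-1})\le_p\Sm_k\le_p\Can(\Fr_k)$. Moreover, $\Sm_k$ reduces to $\Can(\Fr_{k-1})$ in quasi-polynomial time.
\item $\Sm\equiv_p\Can(\EF)$.
\end{enumerate}
\end{theorem}

\section{Proofs of the Main Theorems}
\label{sec:proofs}

All polynomials in this section are independent of $k$. If $\zeta$ is a list $\sigma_1,\dots,\sigma_m$ of intersections, we write $\zeta\to\tau$ for $\sigma_1\to\cdots\to\sigma_m\to\tau$.

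\subsection{From Refutations to Certificates}

\begin{lemma}\label{lem:tocert}
If $\Phi$ has a leveled query refutation of depth at most $k-1$ and size $s$, then $\cert(\LTS_\Phi,\HES_k)$ is bounded by a polynomial in $k+|\Phi|+s$.
\end{lemma}

\begin{proof}
For a set $A$ of formulas of level $r$, define an intersection $[A]$ of kind $K_r$ and a type $A^\bullet$ of kind $K_{r+1}$ by
\[
[A]=A\ \ (r=0),\qquad[A]=\{A'^\bullet\mid\nand(A')\in A\}\ \ (r\ge1),\qquad A^\bullet=[A]\to q_0.
\]
Let $\rep(A)$ be the list $[A],\{A^\bullet\}$, which is meant for the parameters $c,u$. For each subformula $\nand(A)$ of the refutation, fix an enumeration $A=\{g_1,\dots,g_m\}$ and put $A_i=\{g_1,\dots,g_i\}$.

We produce a list of bindings that ends with $S:q_0$, in which each binding is justified by the earlier ones. Such a list is a certificate, because player~0 can force every play to move backwards in it.

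\smallskip\noindent\emph{Step 1: auxiliary bindings.}
List $\fTop_r:\top\to q_0$ for each $r$. For each subformula $\nand(A)$ of level $r+1$, and for $1\le i\le|A|$, list
\[
\begin{array}{l@{\qquad}l}
\fJoin_{r+1}:\{A^\bullet\}\to\top\to A^\bullet,&\fJoin_{r+1}:\top\to\{A^\bullet\}\to A^\bullet,\\[2pt]
\fAdd_0:\{A_{i-1}^\bullet\}\to\{g_i\}\to A_i^\bullet&\text{if }r=0,\\[2pt]
\fAdd_r:\{A_{i-1}^\bullet\}\to[A']\to A_i^\bullet&\text{if }r\ge1\text{ and }g_i=\nand(A').
\end{array}
\]
These are justified by the empty environment. In the bindings for $\fAdd_r$, the parameter $x$ has all the types in $[A_i]$. Those in $[A_{i-1}]$ give $u\,x$ the type $q_0$, and the one coming from $g_i$ does the same for the second conjunct.

From now on, the pair $\fBot_r,\fTop_{r+1}$ has the types $\rep(\emptyset)$. Also, if $t$ and $t'$ have the types $[A]$ and $[A']$, where $A$ and $A'$ are sets of subformulas of one level, then $t\sqcup t'$ has the types $[A\cup A']$.

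\smallskip\noindent\emph{Step 2: building a query.}
Let $\nand(A)$ be a subformula of level $r+1$, let $X_r$ be a builder, and let $\zeta$ be a list of intersections for its parameters $Z$. Assume the following of the bindings listed so far.
\begin{itemize}
\item[(a)] They give $\Exit$ the type $q_0$ when $Z$ has the types $\zeta$ and $c,u$ have the types $\rep(A)$.
\item[(b)] If $r\ge1$, they include $B_{r-1}:\{\rep(A')\to q_0\}\to\rep(\emptyset)\to q_0$ for every $\nand(A')\in A$.
\end{itemize}
We show that $\beta_i=(X_r:\zeta\to\rep(A_i)\to q_0)$ can be appended for $i=m,\dots,0$. By~(a), $\beta_m$ is justified. Suppose that $\beta_i$ has been listed and $i\ge1$.

If $r\ge1$ and $g_i=\nand(A')$, append $X'_r:\zeta\to\rep(A_{i-1})\to\rep(A')\to q_0$. This is justified by $\beta_i$ and Step~1. Together with~(b), it justifies $\beta_{i-1}$.

If $r=0$ and $g_i=l_j$, append $X'_0:\zeta\to\rep(A_{i-1})\to\{l_{j'}\}\to q_0$ for $j'=j,\dots,1$. The first of these is justified through the left disjunct, by $\beta_i$ and Step~1. Each later one is justified through the right disjunct by its predecessor. The last one justifies $\beta_{i-1}$.

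\smallskip\noindent\emph{Step 3: the builders $B_r$.}
Apply Step~2 with $X=B$ and $\zeta=\{\rep(A)\to q_0\}$ to all subformulas $\nand(A)$ of level at most $k-2$, in order of increasing level. Assumption~(a) is immediate, and~(b) comes from the previous level. After this step,~(b) holds for all subformulas.

\smallskip\noindent\emph{Step 4: the refutation.}
For a label $\Lambda$, let $[\Lambda]$ be the list $[\Lambda_0],\dots,[\Lambda_{k-1}]$, where $\Lambda_r$ is the part of $\Lambda$ of level $r$. We append $P:[\Lambda]\to q_0$ for each vertex, from the leaves to the root.
\begin{itemize}
\item At a leaf, $\Lambda$ falsifies a clause, contains complementary literals, or contains $\{\nand(A)\}\cup A$. The binding is justified through $\dia{cl}\bx{mem}H_0$, through $\dia{lit}(H_0\land\dia{neg}H_0)$, or through $H_{r+1}\,H_r$, respectively.
\item If the vertex queries $l_j$, first append $V:[\Lambda]\to\{l_{j'}\}\to q_0$ for $j'=j,\dots,1$. The first of these is justified by the bindings of the two children, and each later one by its predecessor. The last one justifies the binding for $P$.
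\item If the vertex queries $\nand(A)$, first apply Step~2 with $X=C$ and $\zeta=[\Lambda]$. Assumption~(a) follows from the bindings of the two children. Then $\beta_0$ justifies the binding for $P$.
\end{itemize}
The root yields $P:\top\to\cdots\to\top\to q_0$, which justifies $S:q_0$.

Step~2 is applied at most once for each subformula and each vertex, and appends $O(sN)$ bindings each time. Every type occurring in the list is the type of a binding, a state, or of the form $A_i^\bullet$ or $\rep(A)\to q_0$. So the size is polynomial.\qed
\end{proof}

\subsection{Certificates as Tables}

We next describe certificates by propositional constraints. A \emph{guard} is a literal or one of the constants $0$ and $1$. For vectors in $\mathbb N^d$, let $\preceq_p$ and $\prec_p$ denote the weak and strict lexicographic comparisons of the first $p$ entries.

\begin{definition}[Table]\label{def:table}
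A \emph{table} for $(\LTS,\HES)$ has finite sets of \emph{nodes} and \emph{slots}, and its size is their total number. Each node has a kind and a state. The nodes of kind $\obj$ are the states themselves. Each slot $b$ has a fixpoint variable $F_b$ and a node $n_b$ of the same kind. The table specifies the following guards.
\begin{itemize}
\item $e(n,i,z)$, for each node $n$ of kind $\eta_1\to\cdots\to\eta_\ell\to\obj$, each $i\le\ell$, and each node $z$ of kind $\eta_i$.
\item $T(b,t,n)$, for each slot $b$, each subterm $t$ of the body $\psi$ of $F_b$, and each node $n$ of the kind of $t$. We put $\On(b)=T(b,\psi,q)$, where $q$ is the state of $n_b$.
\item $W(b,t,n,w)$, if in addition $t=h\,t_1\cdots t_m$ and $w$ is a \emph{candidate}. If $h$ is a parameter, the candidates are the nodes $w$ with the kind of $h$ and the state of $n$, and we put $n_w=w$. Otherwise they are the slots $w$ such that $F_w=h$ and $n_w$ has the state of $n$.
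\item $\ok(b,w)$, for all slots $b$ and $w$.
\end{itemize}
Its \emph{constraints} are the following clauses. In (C3)--(C7), $t=h\,t_1\cdots t_m$, and $W$ abbreviates $W(b,t,n,w)$.
\begin{itemize}
\item[] \textup{(C1)} $\bigvee\{\On(b)\mid F_b=F_1,\ n_b=q_0\}$.
\item[] \textup{(C2)} If $t$ is conjunctive, $T(b,t,q)\Rightarrow T(b,t',q')$ for each successor $(t',q')$. If $t$ is disjunctive, $T(b,t,q)\Rightarrow\bigvee T(b,t',q')$ over all successors.
\item[] \textup{(C3)} $T(b,t,n)\Rightarrow\bigvee_wW(b,t,n,w)$.
\item[] \textup{(C4)} $W\land e(n_w,i,z)\Rightarrow T(b,t_i,z)$, for $i\le m$.
\item[] \textup{(C5)} $W\land e(n_w,i,z)\Rightarrow e(n,i-m,z)$, for $i>m$.
\item[] \textup{(C6)} $W\Rightarrow e(n_b,i,w)$, if $h$ is the $i$-th parameter.
\item[] \textup{(C7)} $W\Rightarrow\On(w)$ and $W\Rightarrow\ok(b,w)$, if $h$ is a fixpoint variable.
\end{itemize}
The table is \emph{valid over} a CNF $\Phi$ if every constraint, written as a clause, contains a true constant, two complementary literals, or all the literals of a clause of $\Phi$.

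It is \emph{ranked} if the slots have ranks $\xi_b\in\mathbb N^d$, where $d$ is the number of blocks, that determine $\ok$ as follows. When $F_b$ lies in block $p$, $\ok(b,w)$ is the truth value of $\xi_w\prec_p\xi_b$ for a $\mu$-block, and of $\xi_w\preceq_p\xi_b$ for a $\nu$-block.

It is \emph{concrete} if it is ranked, all guards are constants, and all constraints hold.
\end{definition}

Nodes stand for types and slots for bindings. The guard $e$ describes intersections, $T$ records type judgments, and $W$ selects the binding used for a head. The ranks form a progress measure~\cite{Jurdzinski00}. Subtyping appears only as the inclusion~(C5), which suffices once intersections are closed upwards. The details are in Appendix~\ref{app:table}.

\begin{lemma}\label{lem:table}
If $\cert(\LTS,\HES)\le s$, then $(\LTS,\HES)$ has a concrete table with at most $s$ slots and at most $s$ nodes of each kind other than $\obj$. Its nodes have only kinds that occur in $\HES$, and each slot $b$ is determined by $(F_b,n_b)$. Conversely, $\cert(\LTS,\HES)$ is at most the size of any concrete table for $(\LTS,\HES)$.
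\end{lemma}

\subsection{From Certificates to Refutations}
\label{sec:cross}

Throughout this subsection, $\HES$ has order at most $k$, where $k\ge1$. We fix a concrete table $\Tab$ for $(\LTS,\HES)$, and a table $\Tab'$ for $(\LTS,\DHES)$ that is valid over a CNF $\Phi$. Primes mark the components of $\Tab'$. ``Polynomial'' refers to the total size of $\LTS$, $\HES$, $\Tab$ and $\Tab'$.

We treat the constant $1$ as a fresh variable, treat $0$ as its complement, and add the unit clause $\{1\}$ to $\Phi$. The usual restriction of refutations removes this variable at the end. The Prover can then \emph{use} any constraint of $\Tab'$ whose premises she holds: she queries its conclusions one by one until one is true. If none is true, she is at a leaf.

Two nodes \emph{match} if they have the same kind and the same state. For matching nodes $n$ of $\Tab$ and $n'$ of $\Tab'$, we define a set $I(n,n')$ of query formulas, which expresses that they clash. The definition is by induction on the kind:
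\begin{align*}
I(n,n')&=\{f_{n',i,z,z'}\mid e(n,i,z)=1,\ z'\text{ matches }z\},\\
f_{n',i,z,z'}&=\begin{cases}\overline{e'(n',i,z')}&\text{if $z$ has kind }\obj,\\
\nand\bigl(\{e'(n',i,z')\}\cup I(z,z')\bigr)&\text{otherwise.}\end{cases}
\end{align*}
At kind $\obj$ the set $I$ is empty. So in both cases
\begin{equation}\label{eq:neg}
\Neg(f_{n',i,z,z'})=\{e'(n',i,z')\}\cup I(z,z').
\end{equation}
By induction, the depth of $f_{n',i,z,z'}$ is at most the order of the kind of $z$. Hence $I(n,n')$ has depth at most $k-1$ at every kind occurring in $\HES$. There are only polynomially many formulas $f_{n',i,z,z'}$.

A \emph{pair} $v=(b,b')$ consists of slots of $\Tab$ and $\Tab'$ such that $F_b=F_{b'}$, the nodes $n_b$ and $n_{b'}$ match, and $\On(b)=1$. Put
\[
J(v)=I(n_b,n_{b'})\cup\{\On'(b')\}.
\]

\begin{lemma}[One Round]\label{lem:round}
With polynomially many vertices, and queries of depth at most $k-1$, the Prover can do each of the following.
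\begin{enumerate}
\item From the label $\emptyset$, reach a leaf or a label $J(v)$ for some pair $v$.
\item From $J(b,b')$, reach a leaf or a label $J(w,w')\cup\{\ok'(b',w')\}$ for some pair $(w,w')$ with $\ok(b,w)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take $b$ from (C1) of $\Tab$, and use (C1) of $\Tab'$ to obtain $b'$.

For the second, consider \emph{positions} $(t,n,n')$, where $t$ is a subterm of the body of $F_b$, the nodes $n$ and $n'$ match, and $T(b,t,n)=1$. The label of such a position is
\[
J(b,b')\ \cup\ I(n,n')\ \cup\ \{T'(b',t,n')\}.
\]
The Prover starts with $t$ equal to the body and $n=n'$ equal to the state of $n_b$. We show that from each position a tree of polynomially many queries leads to a leaf, to a label of the required form, or to a position with a proper subterm of $t$. This suffices, as there are polynomially many positions.

Suppose that $t$ has a connective at the top, so that $n=n'$ is a state. If $t$ is conjunctive in $\HES$, it is disjunctive in $\DHES$. The Prover uses (C2) of $\Tab'$ to obtain $T'(b',t',q')$ for some successor $(t',q')$, and $T(b,t',q')=1$ holds for every successor. If $t$ is disjunctive in $\HES$, she picks a successor with $T(b,t',q')=1$ and uses (C2) of $\Tab'$ for that successor. In both cases she moves to $(t',q',q')$.

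Suppose that $t=h\,t_1\cdots t_m$. By (C3) of $\Tab$, choose $w$ with $W(b,t,n,w)=1$. The Prover uses (C3) of $\Tab'$ to obtain $W'(b',t,n',w')$ for some $w'$. The nodes $n_w$ and $n_{w'}$ match. She now queries the members of $I(n_w,n_{w'})$ one by one.

If some member $f_{n_{w'},i,z,z'}$ is false, then by~(\ref{eq:neg}) she holds $e'(n_{w'},i,z')$ and $I(z,z')$. We also know that $e(n_w,i,z)=1$.
\begin{itemize}
\item If $i\le m$, then (C4) of $\Tab$ gives $T(b,t_i,z)=1$. She uses (C4) of $\Tab'$ to obtain $T'(b',t_i,z')$, and moves to $(t_i,z,z')$.
\item If $i>m$, then (C5) of $\Tab$ gives $e(n,i-m,z)=1$. So $f_{n',i-m,z,z'}$ belongs to $I(n,n')$, which she holds. She uses (C5) of $\Tab'$ to obtain $e'(n',i-m,z')$, and is at a leaf by~(\ref{eq:neg}).
\end{itemize}
If all members are true, she holds $I(n_w,n_{w'})$.
\begin{itemize}
\item If $h$ is the $i$-th parameter, then (C6) of $\Tab$ gives $e(n_b,i,w)=1$. So $f_{n_{b'},i,w,w'}$ belongs to $J(b,b')$, which she holds. She uses (C6) of $\Tab'$ to obtain $e'(n_{b'},i,w')$, and is at a leaf by~(\ref{eq:neg}).
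\item If $h$ is a fixpoint variable, then (C7) of $\Tab$ shows that $(w,w')$ is a pair with $\ok(b,w)=1$. She uses (C7) of $\Tab'$ to obtain $\On'(w')$ and $\ok'(b',w')$, and the round ends.\qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:cross}
If $\Tab'$ is ranked, then $\rf_{k-1}(\Phi)$ is polynomially bounded.
\end{lemma}

\begin{proof}
Create one vertex with label $J(v)$ for each pair $v$, and connect these vertices by Lemma~\ref{lem:round}. A round that ends with $\ok'(b',w')=0$ has reached a leaf. It remains to check that the graph is acyclic.

Give $(b,b')$ the \emph{interleaved rank} $(\xi_{b,1},\xi'_{b',1},\dots,\xi_{b,d},\xi'_{b',d})$. Suppose that a round leads from $(b,b')$ to $(w,w')$, and that $F_b$ lies in block $p$. Then $\xi_w\preceq_p\xi_b$ and $\xi'_{w'}\preceq_p\xi'_{b'}$. One of these comparisons is strict, because block $p$ is a $\mu$-block in one of $\HES$ and $\DHES$. So the interleaved ranks first differ within their first $2p$ entries. That difference is the first difference of one of the two ranks, and hence is a decrease. Thus the interleaved rank decreases lexicographically in every round. We obtain a query refutation of depth at most $k-1$, and Lemma~\ref{lem:query} applies.\qed
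\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

One ingredient is still missing: a description of how an assignment refutes $\HES_k$.

\begin{lemma}\label{lem:dual}
There is a ranked table for $(\LTS_\Phi,\DHES_k)$ that is valid over $\Phi$ and has size polynomial in $k+|\Phi|$.
\end{lemma}

\begin{proof}
Let $G_0$ be a formal symbol for the intersection of all false literals. Put
\[
G_{r+1}=\{G_r\to q_0\},\qquad\Gs=G_0,\dots,G_{k-1},\qquad Y_l=\{l_1,\dots,l_N\}\setminus\{l\}.
\]
Let $\Pi_r$ consist of the two lists $(G_r,\top)$ and $(\top,G_{r+1})$. For a query $\nand(A)$ held in $c,u$, the first list describes the case that all members of $A$ are true, and the second the case that $\nand(A)$ is true. Let $\zeta$ be $\Gs$ for the builder $C_r$, and $\{\pi\to q_0\mid\pi\in\Pi_r\}$ for $B_r$. The slots are the following, for all equations present in $\HES_k$, all literals $l$, all $\pi\in\Pi_r$ and all $\pi'\in\Pi_{r-1}$, where $r$ is the subscript of the variable:
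\[
\begin{array}{l@{\qquad}l}
S:q_0&\fBot_r:G_{r-1}\to q_0\\
P:\Gs\to q_0&\fJoin_r:G_r\to G_r\to G_{r-1}\to q_0\\
V:\Gs\to Y_l\to q_0&\fAdd_r:G_{r+1}\to\top\to G_r\to q_0\hfill\quad\text{(A1)}\\
X_r:\zeta\to\pi\to q_0&\fAdd_r:\top\to G_{r-1}\to G_r\to q_0\ \ (r\ge1)\hfill\quad\text{(A2)}\\
X'_0:\zeta\to\pi\to Y_l\to q_0&\fAdd_0:\top\to Y_l\to G_0\to q_0\hfill\quad\text{(A3)}\\
X'_r:\zeta\to\pi\to\pi'\to q_0\ \ (r\ge1).&
\end{array}
\]
The nodes are the states and the type expressions occurring here. If the $i$-th intersection of $n$ is $G_0$, then $e(n,i,l)=\bar l$ for literals $l$, and $e(n,i,z)=0$ for the other states. For any other intersection, $e$ is the truth value of membership. All ranks are zero. Since $\DHES_k$ is a single $\nu$-block, all guards $\ok$ are 1.

We specify $T$ and $W$ while checking the constraints. We display the terms of $\HES_k$, and read an entry $T(b,t,n)$ as ``$t$ fails with $n$''. Thus a disjunction or a diamond fails if all its successors do, and a conjunction or a box fails if one does. Entries used below have guard 1 unless another guard is stated. A selected candidate has the guard of its entry unless another is stated. All unused guards are 0.

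We say that $t$ fails with $G_0$ if its entry at each literal $l$ has guard $\bar l$. This applies to parameters of type $G_0$, to $\false$, and to disjunctions of two such terms. Every partial application below is used with exactly the remaining type of its head, so (C5) is trivial. We also use two observations.
\begin{itemize}
\item[(a)] The term $\dia{first}\true$ fails with $Y_{l_1}$. If $y$ fails with $Y_{l_j}$, then $\dia{prev}y$ fails with $Y_{l_{j+1}}$, and $\dia{neg}y$ fails with $Y_{\overline{l_j}}$.
\item[(b)] If $t$ fails with $G_0$ and $y$ fails with $Y_l$, then $t\lor y$ may be passed as an argument of type $G_0$ to a candidate with guard $l$. Its entry at each $l'\ne l$ gets the guard $\overline{l'}$, and the remaining instance of (C4) is the tautology $l\land\bar l\Rightarrow0$.
\end{itemize}

\noindent\emph{Auxiliary slots.}
The slots for $S$, $\fBot_r$ and $\fJoin_r$ are immediate. In (A1) the conjunct $u\,x$ fails, and in (A2) the conjunct $x\,c'$ fails. In (A3), $x\land y$ fails at each $l'\ne l$ because $y$ does, and it fails at $l$ with guard $\bar l$ because $x$ does. So $\dia{lit}(x\land y)$ and the body fail with guard $\bar l$. Hence $\On$ is $\bar l$ for (A3). It is 1 for all other slots.

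\smallskip\noindent\emph{The slot for $P$.}
The first disjunct requires $\bx{mem}H_0$ to fail at every clause $C$. For $l\in C$, the entry of $H_0$ at $\bar l$ has guard $l$. So this instance of (C2) is the clause $C$ itself. For the second disjunct, at each literal $l$ the term $H_0$ fails with guard $\bar l$ and $\dia{neg}H_0$ fails with guard $l$, so their conjunction fails. The call of $V$ fails by~(a). The term $H_{r+1}\,H_r$ fails by the definition of $G_{r+1}$. The call of $C_r$ fails by the slot with $\pi=(G_r,\top)$.

\smallskip\noindent\emph{The slot for $V$ with $Y_l$.}
By (a) and (b), the two calls of $P$ fail with guards $l$ and $\bar l$, so their conjunction fails. The recursive call fails by~(a).

\smallskip\noindent\emph{The slots for $X_r$.}
For $B_r$, the term $\Exit$ fails by the choice of $\zeta$. For $C_r$, its first conjunct fails if $\pi=(G_r,\top)$, and its second conjunct fails otherwise. If $r=0$, the other disjunct fails by~(a). If $r\ge1$, then $X'_r\,Z\,c\,u$ fails with $\pi'\to q_0$ for both $\pi'\in\Pi_{r-1}$. So the call of $B_{r-1}$ fails by its slot with $(G_{r-1},\top)$.

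\smallskip\noindent\emph{The slots for $X'_r$.}
The recursive call in $X'_0$ fails by~(a). For the call of $X_r$ we select candidates as follows.
\begin{itemize}
\item If $\pi=(\top,G_{r+1})$, select the slot with the same $\pi$, and use (A1).
\item If $\pi=(G_r,\top)$, $r\ge1$ and $\pi'=(\top,G_r)$, select the slot with the same $\pi$. Here $c\sqcup u'$ fails with $G_r$.
\item If $\pi=(G_r,\top)$, $r\ge1$ and $\pi'=(G_{r-1},\top)$, select the slot with $(\top,G_{r+1})$, and use (A2).
\item If $\pi=(G_0,\top)$ and $y$ has type $Y_l$, select two candidates. The slot with $(G_0,\top)$ gets guard $l$, and we use~(b). The slot with $(\top,G_1)$ gets guard $\bar l$, and its argument $\fAdd_0\,u\,y$ fails with guard $\bar l$ by (A3). The instance of (C3) is $l\lor\bar l$.
\end{itemize}
Apart from the clauses of $\Phi$ that arise in the slot for $P$, every constraint contains a true constant or complementary literals.\qed
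\end{proof}

We can now prove Theorem~\ref{thm:size}. The first inequality of part~1 follows from Lemmas~\ref{lem:query} and~\ref{lem:tocert}. For the second, turn a smallest certificate into a concrete table by Lemma~\ref{lem:table}, and apply Lemma~\ref{lem:cross} to it and the table of Lemma~\ref{lem:dual}. For part~2, evaluate the guards of the latter table under a satisfying assignment. The result is a concrete table for $(\LTS_\Phi,\DHES_k)$, and Lemma~\ref{lem:table} gives the certificate.\qed

\subsection{Proof of Theorem~\ref{thm:pair}}

\paragraph{Reductions from the canonical pairs.}
Map $(\Phi,1^s)$ to $(\LTS_\Phi,\HES_k,1^{s'})$, where $s'=\mathit{poly}(k+|\Phi|+s)$ and we take $\mathit{poly}$ to be monotone. By Theorem~\ref{thm:size}, this reduces $\Can(\Fr_{k-1})$ to the instances of $\Sm_{k,1}$ with the HES $\HES_k$. An $\EF$-refutation of size $s$ has depth at most $s$. So the same map with $k=s+1$ reduces $\Can(\EF)$ to $\Sm$.

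\paragraph{Reduction to depth $k-1$.}
Let $(\LTS,\HES,1^s)$ be given, where $s\ge1$ and $\HES$ has order at most $k$ and $d$ blocks. We need a set $U\subseteq\mathbb N^d$ into which every set of at most $s$ vectors can be mapped so that all the relations $\preceq_p$ and $\prec_p$ are preserved. The universal trees of Jurdzi\'nski and Lazi\'c~\cite{JL17} provide one.

To recall the construction, let $U(0,d)$ be empty, and let $U(s,0)$ contain only the empty vector for $s\ge1$. Otherwise $U(s,d)$ has three parts, with increasing first entries: a copy of $U(\lfloor s/2\rfloor,d)$, one new first entry followed by $U(s,d-1)$, and another copy of $U(\lfloor s/2\rfloor,d)$. To map a set into it, send the vectors with the median first entry to the middle part, and recurse. Induction gives $|U(s,d)|\le(2d+1)^{\log_2s}$. Put $U=U(s,d)$.

Define a ranked table $\Tab'$ for $(\LTS,\DHES)$ as follows. For each state and each kind other than $\obj$ that occurs in $\HES$, it has $s$ nodes. For each fixpoint variable $F$, each node $n$ of its kind and each $\xi\in U$, it has one slot, of rank $\xi$. Each guard $e'$, $T'$ and $W'$ is a fresh variable. Let $\Psi$ be the set of its constraints, with constants evaluated. Then $\Tab'$ is valid over $\Psi$, and $\Psi$ can be computed in time polynomial in $|\LTS|+|\HES|+s+|U|$.

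If $\cert(\LTS,\DHES)\le s$, then the concrete table given by Lemma~\ref{lem:table} embeds in $\Tab'$. Copying its guards, and setting all other variables to 0, satisfies $\Psi$. If $\cert(\LTS,\HES)\le s$, then Lemmas~\ref{lem:table} and~\ref{lem:cross} give $\rf_{k-1}(\Psi)\le s'$, where $s'$ is a fixed polynomial in $|\LTS|+|\HES|+s+|U|$. So mapping the input to $(\Psi,1^{s'})$ is a reduction to $\Can(\Fr_{k-1})$. It takes polynomial time for fixed $d$, and quasi-polynomial time in general. This proves part~1 and the last claim of part~2.

\paragraph{Reduction to depth $k$.}
To obtain a polynomial bound for arbitrary $d$, we leave the ranks unknown. Modify $\Tab'$ so that it has just one slot for each $F$ and $n$. Introduce variables $\lev(b',w',p)$ for $0\le p\le d$, with the intended meaning $\xi'_{b'}\preceq_p\xi'_{w'}$. If $F_{b'}$ lies in block $p$, let $\ok'(b',w')$ be $\overline{\lev(b',w',p)}$ for a $\mu$-block of $\DHES$, and $\lev(w',b',p)$ for a $\nu$-block.

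Let $\Psi$ consist of the constraints and the \emph{order clauses}. These are the clauses of at most three $\lev$-literals that are true under every assignment of ranks. Such a clause involves at most six slots and three values of $p$, so the order clauses can be listed in polynomial time. If $\cert(\LTS,\DHES)\le s$, then $\Psi$ is satisfiable as before, with arbitrary ranks for the unused slots.

Suppose that $\cert(\LTS,\HES)\le s$, and let $\Tab$ be the table given by Lemma~\ref{lem:table}. We use the notation of Section~\ref{sec:cross}. For pairs $\hat v=(w,w')$ and $v=(b,b')$, let $p$ be the length of the longest common prefix of $\xi_w$ and $\xi_b$. Define the literal
\[
(\hat v<v)\ =\ \begin{cases}\lev(w',b',p)&\text{if }\xi_w\prec_d\xi_b,\\[2pt]\overline{\lev(b',w',p)}&\text{otherwise.}\end{cases}
\]
Under the intended meaning, it says that $\hat v$ has a smaller interleaved rank than $v$. So transitivity and irreflexivity of $<$ are order clauses. By the argument for Lemma~\ref{lem:cross}, so is $\ok'(b',w')\Rightarrow(\hat v<v)$ whenever $\ok(b,w)=1$.

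The Prover now searches for a least clashing pair, as in St\aa lmarck's refutation of the ordering principle~\cite{Stalmarck96}. Let $v_1,\dots,v_R$ list all pairs, and put
\[
M(\hat v,v)=\nand\bigl(\{\hat v<v\}\cup J(\hat v)\bigr),\qquad\Lambda(j,v)=J(v)\cup\{M(v_i,v)\mid1\le i\le j\}.
\]
These formulas have depth at most $k$. By the first claim of Lemma~\ref{lem:round}, she reaches a leaf or some $\Lambda(0,v)$.

At $\Lambda(j,v)$ with $j<R$, she queries $M(\hat v,v)$ for $\hat v=v_{j+1}$. If it is true, she moves to $\Lambda(j+1,v)$. Otherwise she holds $\hat v<v$ and $J(\hat v)$, and queries $M(v_i,\hat v)$ for $i=1,\dots,j+1$. A false answer gives $v_i<\hat v$ and $J(v_i)$. For $i=j+1$, this violates irreflexivity. For $i\le j$, transitivity gives $v_i<v$, and she is at a leaf because she holds $M(v_i,v)$. If all answers are true, she moves to $\Lambda(j+1,\hat v)$.

At $\Lambda(R,v)$ she plays one round from $J(v)$, while retaining $\Lambda(R,v)$. Unless she reaches a leaf, she obtains $J(\hat v)$ for some pair $\hat v$, and an order clause gives $\hat v<v$. She also holds $M(\hat v,v)$, so she is at a leaf.

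This query refutation has depth at most $k$ and polynomial size. By Lemma~\ref{lem:query}, $\Sm_k\le_p\Can(\Fr_k)$. The polynomials do not depend on $k$, so the same map shows $\Sm\le_p\Can(\EF)$. This completes parts~2 and~3.\qed

\section{Consequences for Model Checking}
\label{sec:conseq}

The formulas $\HES_k$ all agree on the systems $\LTS_\Phi$. They differ in the size of their certificates, and a higher order can help exponentially. Let $\mathit{PHP}_n$ be the pigeonhole CNF with $n+1$ pigeons and $n$ holes.

\begin{corollary}
For every $k\ge1$ there is $\varepsilon>0$ such that $\cert(\LTS_{\mathit{PHP}_n},\HES_k)\ge2^{n^\varepsilon}$ for all large $n$. For a suitable polynomial $k(n)$, the value $\cert(\LTS_{\mathit{PHP}_n},\HES_{k(n)})$ is polynomial in $n$.
\end{corollary}

\begin{proof}
At every fixed depth, refutations of $\mathit{PHP}_n$ have size $2^{n^{\Omega(1)}}$~\cite{KPW95,PBI93}. In $\EF$ it has refutations of polynomial size~\cite{CR79}. Apply Theorem~\ref{thm:size}.\qed
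\end{proof}

Next we ask whether small subgames make model checking easy. If a small certificate is promised only for true instances, the problem is NP-hard for a simple reason: $\DHES_1$ has a small certificate on $\LTS_\Phi$ when $\Phi$ is satisfiable, and is false otherwise. The pair $\Sm$ is more favorable to the algorithm, since both answers are promised to have small certificates and none has to be produced. Even so, we have the following.

\begin{corollary}
\begin{enumerate}
\item For fixed $k,d\ge1$, $\Sm_{k,d}$ is separable if and only if $\Fr_{k-1}$ is weakly automatable. Likewise, $\Sm$ is separable if and only if $\EF$ is weakly automatable.
\item If RSA is secure against polynomial-size circuits, then $\Sm$ is not separable.
\item If the Diffie--Hellman function requires circuits of size $2^{n^\varepsilon}$ for some $\varepsilon>0$, then for some $k$ the restriction of $\Sm$ to $\HES_k$ is not separable.
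\item If the restriction of $\Sm$ to $\HES_1$ is separable, then parity games can be solved in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1 is immediate from Theorem~\ref{thm:pair}. For our systems, weak automatability implies feasible interpolation~\cite{Pudlak03}. Under the assumption of part~2, $\EF$ has no feasible interpolation~\cite{KP98}. Under that of part~3, Frege systems of sufficiently large constant depth have none~\cite{BDGMP04}. Finally, parity games reduce to the canonical pair of resolution~\cite{BPT14}.\qed
\end{proof}

The last consequence concerns alternation and HORS. An HES with only $\nu$-equations can be read as a recursion scheme whose terminals are the connectives, with the LTS acting as an alternating automaton with trivial acceptance condition (cf.~\cite{KLB17}). For arbitrary HESs, the translation in~\cite{KLB17} counts unfoldings with higher-order numerals. Under the promise of small certificates, this is unnecessary.

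\begin{corollary}
For fixed $k,d\ge1$, $\Sm_{k,d}$ reduces in polynomial time to its restriction to the single $\nu$-only HES $\DHES_k$. Also, $\Sm_k$ reduces in polynomial time to the restriction of $\Sm$ to $\DHES_{k+1}$.
\end{corollary}

\begin{proof}
Dualization exchanges the two sides of $\Sm$. Dualize the input, apply the reductions of Theorem~\ref{thm:pair} to and from the canonical pair, and dualize again.\qed
\end{proof}

These reductions depend on the bound $s$, and their correctness is guaranteed only under the promise.

\section{Related Work}
\label{sec:related}

The typability game is due to Kobayashi, Lozes and Bruse~\cite{KLB17}. The subgames studied here are those of Hosoi, Kobayashi and Tsukada~\cite{HKT19}, who build on saturation algorithms for HORS~\cite{BK13,SFKT17}. Our ranks adapt the progress measures in their correctness proof. Their algorithm answers ``no'' when its saturated subgame is lost, and does not construct a certificate for the dual. Keeping type environments for both outcomes is the approach of Ramsay, Neatherway and Ong~\cite{RNO14}. The complexity results of~\cite{ALS07,KLB17} are stated in terms of order, arity, alternation and input size. We know of no earlier classification in terms of the smallest certificate.

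Canonical pairs were introduced by Razborov~\cite{Razborov94}, and related to automatability and reflection principles by Pudl\'ak~\cite{Pudlak03} and by Atserias and Bonet~\cite{AB04}. The closest precedents for Theorem~\ref{thm:pair} are two characterizations by games. Beckmann, Pudl\'ak and Thapen~\cite{BPT14} reduced parity games, which correspond to order 0, to the canonical pair of resolution, and characterized that pair by their point-line game. Pudl\'ak~\cite{Pudlak21} characterized the canonical pairs of all bounded-depth Frege systems by positional strategies in a hierarchy of games. We take from this line of work the plan of fixing one player's strategy and refuting the existence of a strategy for the other. Those games were designed for the purpose. Our results show that an existing verification method realizes the same hierarchy through its type order, that it does so for the size of individual proofs, and that it reaches Extended Frege when the order is unbounded.

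Atserias and M\"uller~\cite{AM20} proved that finding nearly shortest resolution refutations is NP-hard. That result concerns proof search, and does not settle weak automatability. The simultaneous construction of an element and a test for it, used by our builders, is familiar from definability proofs such as Plotkin's~\cite{Plotkin77}.

\section{Conclusion}
\label{sec:concl}

We have shown that the certificates of one order-$k$ HFL formula are, up to a polynomial, depth-$(k-1)$ Frege refutations. We have also identified model checking with small subgames with the canonical pair of bounded-depth Frege when order and alternation are fixed, and with that of Extended Frege when they are not. One gap remains. For fixed order $k$ and unbounded alternation, our reduction to depth $k-1$ is only quasi-polynomial, and we do not know whether it can be made polynomial.

\section*{Appendix}
\appendix

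\section{Proof of Lemma~\ref{lem:query}}

\paragraph{From Frege refutations to query refutations.}
Assign to each formula $f$ a set $Q(f)$ of query formulas, whose conjunction is equivalent to $f$:
\[
Q(l)=\{l\},\qquad\textstyle Q(\bigwedge_if_i)=\bigcup_iQ(f_i),\qquad Q(\bigvee_if_i)=\bigl\{\nand\bigl(\bigcup_iQ(\neg f_i)\bigr)\bigr\}.
\]
This does not increase depth. The sets $Q(f)$ and $Q(\neg f)$ are $\{g\}$ and $\Neg(g)$, in some order, for a single query formula $g$. So one query decides between them.

Give a line $\Theta$ the label $\bigcup_{f\in\Theta}Q(\neg f)$, and traverse the refutation backwards from the empty line. Clauses and axioms become leaves. Weakening shrinks the label, the $\bigvee$-rule leaves it unchanged, and a cut is one query. At a $\bigwedge$-rule with premises $\Theta,f_i$, the Prover holds $\nand(\bigcup_iQ(f_i))$ and decides each $f_i$ in turn. If she obtains $Q(\neg f_i)$, she moves to the $i$-th premise. If she obtains every $Q(f_i)$, she is at a leaf.

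\paragraph{From query refutations to Frege refutations.}
Put $l^*=l$ and $\nand(A)^*=\bigvee_{g\in A}\neg g^*$, and assign to a label $\Lambda$ the line $\{\neg g^*\mid g\in\Lambda\}$. The line of a leaf is a weakening of a clause, of an axiom, or of a line $\{\bigwedge_{g\in A}g^*\}\cup\{\neg g^*\mid g\in A\}$. The last of these follows from axioms by weakening and the $\bigwedge$-rule. The line of an inner vertex follows from those of its children by weakening, at most one $\bigvee$-rule, and one cut.

\paragraph{Leveling.}
For $D=0$ there is nothing to do, so let $D\ge1$. For a query formula $f$, and for $r$ between the depth of $f$ and $D$, define a copy $f^{(r)}$ of level $r$ by
\[
l^{(0)}=l,\qquad f^{(r)}=\nand\bigl(\{g^{(r-1)}\mid g\in\Neg(f)\}\bigr)\quad(r\ge1).
\]
We first refute the labels $\Lambda(f,r,r')=\{f^{(r)}\}\cup\Neg(f^{(r')})$ with $|r-r'|=1$, by induction on $\min(r,r')$. If the minimum is 0, then $f$ is a literal and the label is a leaf. Otherwise the Prover holds $g^{(r'-1)}$ for all $g\in\Neg(f)$, and queries each $g^{(r-1)}$ in turn. A false answer leads to $\Lambda(g,r'-1,r-1)$. If all answers are true, she is at a leaf. These refutations are shared, and have polynomially many vertices in total. With them, one query converts any copy that the Prover holds into a copy of an adjacent level.

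Now replace each formula in each label of the given refutation by its copy of level $D$. A query of $f$ becomes a query of $f^{(D)}$. After a false answer, the formulas $g^{(D-1)}$ so obtained are converted to level $D$. At a leaf containing $\{f\}\cup\Neg(f)$, convert the members of $\Neg(f)$ to level $D-1$. At a leaf that falsifies a clause, convert the relevant literals step by step to level 0.\qed

\section{Proof of Lemma~\ref{lem:table}}
\label{app:table}

\paragraph{From certificates to tables.}
Let $\Gamma$ be a certificate of size at most $s$. The subgame is a parity game, so player~0 has a positional winning strategy $\varsigma$. As slots, take the bindings reachable from $F_1:q_0$ under $\varsigma$. As nodes of each kind, take the types of that kind occurring in $\Gamma$, and all states at kind $\obj$. The state of a node is the final state of its type.

For $n=\sigma_1\to\cdots\to\sigma_\ell\to q$, put $e(n,i,z)=1$ iff $\sigma_i\le\{z\}$. For a slot $b$, let $\Delta_b$ consist of $\varsigma(b)$ and the bindings that the type of $b$ prescribes for the parameters. Put $T(b,t,n)=1$ iff $\Delta_b\vdash t:n$. When this holds and $t$ is an application, choose a binding for the head as in the typing rule, and put $W(b,t,n,w)=1$ for the corresponding candidate $w$. All other guards $W$ are 0.

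We have $\On(b)=1$ for every slot. Constraints (C1)--(C3), (C6) and the first half of (C7) are immediate. Constraint (C4) holds because typing is closed under subtyping. For (C5), let $\sigma_i$ be the $i$-th intersection of $n_w$, and let $\sigma'$ be the $(i-m)$-th intersection of $n$. The typing rule gives $\sigma'\le\sigma_i$, so $\sigma_i\le\{z\}$ implies $\sigma'\le\{z\}$.

For the ranks, consider the graph with an edge from $b$ to each member of $\varsigma(b)$. If $p$ is a $\nu$-block, put $\xi_{b,p}=0$. If $p$ is a $\mu$-block, let $\xi_{b,p}$ be the largest number of visits to block $p$ on a path that starts at $b$ and stays within the blocks $\ge p$, or 0 if there is no such path. This number is finite, since otherwise there would be a reachable cycle that player~0 loses. Suppose that $b$ lies in block $p$ and $w\in\varsigma(b)$. Prefixing paths with $b$ shows that $\xi_{w,p'}\le\xi_{b,p'}$ for all $p'\le p$, and that $\xi_{w,p}<\xi_{b,p}$ if $p$ is a $\mu$-block. So $\ok(b,w)=1$, which gives the second half of (C7).

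\paragraph{From tables to certificates.}
Given a concrete table, define the type of a node $n$ by induction on its kind. It ends in the state of $n$, and its $i$-th intersection consists of the types of the nodes $z$ with $e(n,i,z)=1$. Let $\Gamma$ consist of the bindings given by the slots $b$ with $\On(b)=1$. Its size is at most that of the table, and it contains $F_1:q_0$ by (C1).

For such a slot $b$, let $\Delta$ consist of the bindings of the slots $w$ with $\On(w)=\ok(b,w)=1$. By induction on $t$, using (C2)--(C7), $T(b,t,n)=1$ implies that $t$ has the type of $n$ under $\Delta$ and the parameter bindings of $b$. Here (C5) supplies the subtyping premise. So $\Delta$ justifies the binding of $b$.

Player~0 remembers a current slot and plays the corresponding $\Delta$. She is never stuck. In an infinite play, let $p$ be the first block that is visited infinitely often. From some point on, the ranks never increase with respect to $\preceq_p$. If $p$ were a $\mu$-block, they would decrease strictly infinitely often, which is impossible. So player~0 wins.\qed

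\end{document}
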